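# The Price of Extra Pulls: A Sharp Exponent for Sampler-Independent Outlier Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhuang, Wang and Wang identify $k$-sigma outlier arms with a termination condition that is meant to be correct however the arms are pulled. Their bounds can exceed their conjectured optimum, roughly $\mathbf H_2=\sum_i\Delta_i^{-2}$, by a factor of $n$. We determine what such independence from the sampler costs.

Suppose that a visit to an arm may multiply its pull count by at most a fixed $\rho>1$, and that only counts and reward sums are reported after each visit. We measure a termination condition by the total of the per-arm pull quotas that make it stop under every such sampler. Up to logarithmic factors, the best worst-case ratio of this total to $\mathbf H_2$ is $n^{\alpha}$, where
$$\alpha=\frac1{1+2a},\qquad (\rho-1)a=1+\rho^{-a}.$$
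More precisely, the optimal total is $\tilde\Theta(\mathbf H_2+n^\alpha/\Delta^2)$ around every Bernoulli instance whose means and threshold lie in $[1/4,3/4]$ and whose smallest gap $\Delta$ is at most a small multiple of $\sigma/\sqrt n$. Here $\sigma$ is the standard deviation of the arm means, $k>1$ is fixed, and $n$ is large.

## 1 Introduction

An arm is an outlier if its expected reward exceeds the average over all $n$ arms by more than $k$ standard deviations. Zhuang, Wang and Wang [1] introduced the problem of finding these arms and gave two algorithms. Round-Robin (RR) pulls each arm once per visit. Weighted Round-Robin (WRR) may stay for extra pulls, depending on the rewards it sees.

Both use one termination condition, and the analysis has two parts. The condition is argued to be correct for any pulling sequence, and it is shown to fire once every arm has met a quota determined by the gaps. The resulting bounds are of order $\mathbf H_1=n/\Delta^2$ up to a logarithm. The lower bound conjectured in [1] has $\mathbf H_2$ in place of $\mathbf H_1$. We ask how much of this difference a better termination condition can remove.

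Independence from the sampler has practical value. Suppose each disease in a biomarker study is handled by its own clinic. A clinic may look at its results before deciding when to report its running totals. The coordinator wants a conclusion that is valid whatever the clinics do. With a known threshold this costs at most a logarithm, since each arm can have its own anytime confidence interval. The $k$-sigma threshold, however, aggregates all the arms, and small reporting biases need not average out.

We assume that a report is due by the time the arm's count has grown by a factor $\rho$. WRR with weight $\rho$ obeys this rule. Our contributions are as follows.

- We prove that every termination condition correct under all such samplers needs quotas totalling $\tilde\Omega(\mathbf H_2+n^\alpha/\Delta^2)$. This holds around each Bernoulli instance with means and threshold in $[1/4,3/4]$ and $\Delta\le c_0/\sqrt n$. The condition may process the whole history of reports in any way.
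- We give a condition, for rewards in $[0,1]$, that matches this bound up to logarithms when $\Delta\le\sigma/\sqrt n$. It needs $\tilde O(n^\alpha\mathbf H_2)$ on every instance.
- We deduce that, on the instances above with small $\Delta$, quotas of total $\mathbf H_1$ cannot be improved by any power of $n$ if the condition must be correct under all samplers.

For $\rho=2,3,10$ the exponent $\alpha$ is about $0.27,\ 0.41,\ 0.73$.

## 2 Related Work

**Outlier arms.** Zhang et al. [2] improve the bound of [1] to $\tilde O(\mathbf H_2+k^2/(\sigma\Delta)^2)$. They estimate the threshold from dedicated pulls of uniformly random arms, so their guarantee is tied to their own sampler. Our lower bound shows that their rate is unattainable for sampler-independent conditions that read pooled reports. Zhu et al. [3] prove upper and lower bounds for a different, median-based threshold.

**Pure exploration.** Stopping rules that are valid for every sampling rule are standard, for example the likelihood ratio rule of Garivier and Kaufmann [4]. Chen et al. [5] show that general identification problems can cost a factor $n$ more at moderate confidence than change of measure predicts. Their bounds vary the instance under one algorithm. Ours varies the instance and the sampler together.

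**Inference from adaptively collected data.** Adaptive sampling biases sample means [6]. For a single mean, optional stopping changes the minimax rate by an iterated logarithm [7]. The closest lower bounds concern adaptive linear regression [8, 9, 10], where the loss comes from the choice of covariates and every observation is visible. Here the loss comes from pooling rewards within a visit, and its exponent varies continuously with $\rho$.

Our estimator of the average is an instance of the $W$-decorrelation of Deshpande et al. [11]. We supply weights that attain the optimal exponent and extend the construction to the variance. The lower bound follows Le Cam's method with two priors, and uses the integration by parts familiar from the van Trees inequality. Its new ingredient is a sampler that hides a shift of the means across a whole sequence of reports.

## 3 Problem Definition

**Outlier arms.** Arm $i$ has i.i.d. rewards in $[0,1]$ with mean $y_i$, independently of the other arms. Let $\mu$ and $\sigma$ be the mean and standard deviation of $y_1,\dots,y_n$. Put $\theta=\mu+k\sigma$ and $\Omega=\{i:y_i>\theta\}$. The gaps are $\Delta_i=|y_i-\theta|$ and $\Delta=\min_i\Delta_i$. When $\Delta>0$, define
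$$\mathbf H_0=\frac n{\sigma^2}+\frac1{\Delta^2},\qquad \mathbf H_1=\frac n{\Delta^2},\qquad \mathbf H_2=\sum_i\frac1{\Delta_i^2},\qquad \Lambda=\log\frac{\mathbf H_1}\delta .$$
The *neighbourhood* $\mathcal N(\mathbf y)$ consists of the instances whose $\sigma,\Delta_1,\dots,\Delta_n$ are each within a factor 2 of those of $\mathbf y$.

**Samplers.** A sampler chooses pulls using past rewards and private randomness, and groups them into *visits*. A visit is a run of pulls of one arm, and the sampler decides after each pull whether to end it. Successive visits may go to the same arm.

In a *$\rho$-sampler*, a visit that starts at count $m$ ends at count at most $\rho m+1$. WRR is a $\rho$-sampler: its $j$-th visit to an arm after initialization starts at some $m\ge j$ and ends by $\max(m+1,\lceil\rho j\rceil)$.

**Termination conditions.** After each visit, the arm, its count $m_i$ and its reward sum are appended to a *record*. A termination condition knows $n,k,\rho,\delta$ and may be randomized. It reads the whole record, and either continues or stops and returns a set.

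- The condition is *$(\rho,\delta)$-correct* if, for every instance and every $\rho$-sampler, it returns a set other than $\Omega$ with probability at most $\delta$.
- A *quota* $\mathbf q\in\mathbb N^n$ is *sufficient* on a set of instances if the following holds for each of them and every $\rho$-sampler. With probability at most $1/2$, the condition continues at a record in which $m_i\ge q_i$ for all $i$.

These two properties abstract Theorem 1 and Lemma 5 of [1].

**Conventions.** We fix $k>1$ and $\rho>1$, take $\delta\le0.1$, and assume $n\ge n_0(k,\rho)$. Constants $c,C>0$ depend only on $k$ and $\rho$ and may change between occurrences. Write $\varepsilon=\rho-1$, and define $a>0$ and $\alpha$ by
$$a\varepsilon=1+\rho^{-a},\qquad \alpha=\frac1{1+2a}.\tag{1}$$
The root is unique because the left side increases from 0 and the right side decreases from 2. Since $1<a\varepsilon<2$, we have $\frac{\varepsilon}{\varepsilon+4}<\alpha<\frac{\varepsilon}{\varepsilon+2}$.

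## 4 Algorithm

### 4.1 Confidence Sets

**Arms.** Arm $i$ has the interval $[\hat y_i-\beta(m_i),\hat y_i+\beta(m_i)]$, where $\hat y_i$ is its empirical mean and $\beta(m)=\sqrt{\log(8nm^2/\delta)/(2m)}$.

**Threshold.** We build one confidence set for each pair $M\le R$ of powers of two. It becomes available once all counts reach $R$.

Fix an arm $i$. Number its reports $0,\dots,J$, from the first with count at least $M$ to the first with count at least $R$. Let $N_j$ and $S_j$ be the count and sum in report $j$. Put
$$\tilde y=\frac{S_0}{N_0},\qquad t_j=N_j+\frac1\varepsilon,\qquad \ell_j=N_j-N_{j-1},$$
$$\lambda_j=\frac{a\ell_j}{t_{j-1}},\qquad \omega_j=\frac{a(S_j-S_{j-1}-\tilde y\ell_j)}{t_{j-1}}.$$
Starting from $e_0=1$ and $A_0=f_0=B_0=0$, compute
$$\begin{aligned}e_j&=(1-\lambda_j)e_{j-1},& A_j&=A_{j-1}+e_{j-1}\omega_j,\\ f_j&=(1-\lambda_j)f_{j-1}+e_{j-1}\omega_j,& B_j&=B_{j-1}+f_{j-1}\omega_j.\end{aligned}\tag{2}$$
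Define
$$U_i(x)=\tilde y+A_J+e_Jx,\qquad V_i(x)=\tilde y^2+2\tilde y(A_J+e_Jx)+B_J+f_Jx+e_Jx^2 .$$
At $\hat d_i=S_J/N_J-\tilde y$, these estimate $y_i$ and $y_i^2$. Set
$$\tilde\mu=\frac1n\sum_iU_i(\hat d_i),\qquad \tilde v=\frac1n\sum_iV_i(\hat d_i)-\tilde\mu^2,$$
$$L=\log\frac{8nR^2}\delta,\qquad b=\sqrt{\frac LM},\qquad \gamma=\sqrt{\frac L{nM}}+\Big(1+\log\frac RM\Big)\Big(\frac MR\Big)^a\sqrt{\frac LR}.$$
Let $\Theta_{M,R}$ be the set of values $\mu'+k\sigma'$ with $\sigma'\ge0$ and
$$|\tilde\mu-\mu'|\le C_0\gamma,\qquad |\tilde v-\sigma'^2|\le C_0(\sigma'+b)\gamma,\tag{3}$$
where $C_0$ is the constant of Lemma 3.

### 4.2 Termination Condition

Let $\Theta$ be the intersection of the available sets $\Theta_{M,R}$, or $\mathbb R$ if there are none. Stop when $\Theta$ is nonempty and each arm's interval lies strictly above or strictly below it. Return the arms that lie above.

**Theoretical results.**

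**Theorem 1 (Correctness).** *This condition is $(\rho,\delta)$-correct.*

**Theorem 2 (Upper bound).** *For every $\mathbf y$ with $\Delta>0$, this condition has a quota sufficient on $\mathcal N(\mathbf y)$ with*
$$\sum_iq_i\le C\big(\Lambda\mathbf H_2+\Lambda^3\mathbf H_1^{\alpha}\mathbf H_0^{1-\alpha}\big)\le C\Lambda^3n^\alpha\mathbf H_2 .$$
*The probability $1/2$ in the definition of sufficiency may be replaced by $\delta$.*

## 5 Lower Bound

**Theorem 3 (Lower bound).** *There is $c_0=c_0(k,\rho)\in(0,1]$ with the following property. Let $\mathbf y$ be a Bernoulli instance whose means and threshold lie in $[1/4,3/4]$, with $0<\Delta\le c_0/\sqrt n$. If $\mathbf q$ is sufficient on $\mathcal N(\mathbf y)$ for some $(\rho,\delta)$-correct condition, then*
$$\sum_iq_i\ge c\left(\mathbf H_2+\Big(\frac n{\log^4n}\Big)^{\alpha}\frac1{\Delta^2}\right).$$

The condition and the quota may both be designed for $\mathbf y$. The proof uses only Bernoulli instances.

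**Comparison with the upper bound.** If $\Delta\le c_0\sigma/\sqrt n$, then $\mathbf H_0\le2/\Delta^2$. The two theorems then give the optimal total $\tilde\Theta(\mathbf H_2+n^\alpha/\Delta^2)$.

For an example, split arms $2,\dots,n$ as evenly as possible between the means $\frac12\pm\frac1{8k}$. Then $\theta=\frac58+O(1/n)$ uniformly in $y_1$, and by continuity we can choose $y_1=\theta+1/n$. All other gaps are bounded below by a constant, so $\mathbf H_2=O(\Delta^{-2})$. Hence the best worst-case ratio to $\mathbf H_2$ is $n^\alpha$ up to logarithms. This ratio is the criterion used in [1] to tune WRR.

**Comparison with Round-Robin.** A condition that is correct under all samplers is $(\rho,\delta)$-correct for every $\rho$, and $\alpha\to1$ as $\rho\to\infty$. This gives the following.

**Corollary 4.** *Fix $\eta>0$, and let $n$ be large and $\sqrt n\Delta>0$ small in terms of $k$ and $\eta$. Let $\mathbf y$ be Bernoulli with means and threshold in $[1/4,3/4]$. If correctness and sufficiency are required under all samplers, every quota sufficient on $\mathcal N(\mathbf y)$ totals at least $\mathbf H_1/n^\eta$.*

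The approach of [1] attains $O(\Lambda\mathbf H_1)$. Its correctness proof treats the pulling sequence as fixed. By Lemma 1 below, it becomes valid for all samplers with the threshold radius $\big(\frac{1+k^2}n\sum_i\beta(m_i)^2\big)^{1/2}$, which agrees with the radius in [1] up to constants and logarithms.

**Idea of the proof.** A shift of all means by $\Delta$ is invisible up to about $m_0=1/(n\Delta^2)$ pulls per arm. After that, a sampler can keep it invisible by choosing between short and long visits. The price is that the hidden shift changes sign at each long visit and grows like $(m/m_0)^a$. This can continue until the shift reaches the noise level $m^{-1/2}$, which happens at $m=n^\alpha m_0$.

**Scope.** The theorem concerns guarantees that hold for every sampler. It does not restrict an algorithm such as [2] that is analyzed under its own sampler only.

Correctness is invoked for samplers tailored to the instance. Sufficiency is invoked only for samplers that ignore the rewards and make at most $\sum_iq_i+Cn^\alpha/\Delta^2$ pulls. The delay therefore occurs on non-adaptive data, and the bound also covers conditions whose radii grow with the total number of pulls, as in [1].

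## 6 Conclusion

Sampler-independent termination from pooled reports costs at most a logarithm when the threshold is known. For the $k$-sigma threshold it costs $n^{\alpha(\rho)}$ in the worst case, up to logarithms. As $\rho$ ranges over $(1,\infty)$, this covers every exponent between the bound conjectured in [1] and the bound proved there. The logarithmic factors remain open, as does the instance-wise optimum when $\Delta\gg\sigma/\sqrt n$.

# Appendices

## A Correctness (Theorem 1)

We first record some properties of the threshold. When $\sigma>0$, let $z_i=(y_i-\mu)/\sigma$.

**Lemma 1.** *The function $\theta(\mathbf y)$ is convex and $\sqrt{(1+k^2)/n}$-Lipschitz in the Euclidean norm. Where $\sigma>0$, its partial derivatives $g_i=(1+kz_i)/n$ satisfy $\sum g_i=1$ and $\sum g_i^2=(1+k^2)/n$. At least $3n/4$ arms have $\Delta_i\le(k+2)\sigma$. Consequently $\mathbf H_0\le C\mathbf H_2\le C\mathbf H_1$.*

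*Proof.* The standard deviation is a seminorm, which gives convexity. Adding a vector $\mathbf d$ changes $\theta$ by at most $|\mathrm{mean}(\mathbf d)|+k\,\mathrm{sd}(\mathbf d)\le\sqrt{(1+k^2)/n}\,\|\mathbf d\|_2$. The other claims follow from $\sum z_i=0$ and $\sum z_i^2=n$. In particular, at most $n/4$ arms have $|z_i|>2$. ∎

Let $\mathcal E$ be the event that, for all $i$ and $m$, the mean of the first $m$ rewards of arm $i$ is within $\beta(m)$ of $y_i$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le\delta\pi^2/24<\delta/2$. The function $\beta$ is decreasing, so $\beta(m)\le b$ for $m\ge M$ and $\beta(m)\le\sqrt{L/R}$ for $m\ge R$.

**Lemma 2.** *Under any $\rho$-sampler, $|e_j|\le(t_0/t_j)^a$. On $\mathcal E$,*
$$|f_j|\le Cb\,(t_0/t_j)^a\big(1+\log(t_j/t_0)\big)\le Cb .$$

*Proof.* We have
$$|1-ax|\le(1+x)^{-a}\qquad(0\le x\le\varepsilon).$$
The bound on $1-ax$ follows from convexity. For the other sign, $(ax-1)(1+x)^a$ increases where it is positive, and equals 1 at $x=\varepsilon$ by (1).

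A $\rho$-sampler has $\ell_j\le\varepsilon N_{j-1}+1=\varepsilon t_{j-1}$. Hence $t_j\le\rho t_{j-1}$ and $|1-\lambda_j|\le(t_{j-1}/t_j)^a$. This proves the first claim.

Next put $x_j=(S_j-\tilde yN_j)/t_j$. Then $x_0=0$, $|x_j|\le2b$ on $\mathcal E$, and $\omega_j=a(x_j-x_{j-1})+\lambda_jx_j$. By (2), the sequence $F_j=f_j-ae_jx_j$ satisfies $F_0=0$ and
$$F_j=(1-\lambda_j)F_{j-1}+\lambda_je_{j-1}\big((1+a)x_j-ax_{j-1}\big).$$
Therefore $t_j^a|F_j|\le t_{j-1}^a|F_{j-1}|+Cb\,t_0^a\lambda_j$. Since $\lambda_j\le C\log(t_j/t_{j-1})$, summing over $j$ proves the second claim. ∎

**Lemma 3.** *There is $C_0=C_0(\rho)$ such that, for every instance and $\rho$-sampler, the following holds with probability at least $1-\delta$. The event $\mathcal E$ occurs, and $(\mu,\sigma)$ satisfies (3) for every pair $(M,R)$ that becomes available.*

*Proof.* Fix $(M,R)$. For arm $i$ put $d_i=y_i-\tilde y$ and
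$$W_i(x)=V_i(x)-2\mu U_i(x)+\mu^2=(\tilde y-\mu)^2+2(\tilde y-\mu)(A_J+e_Jx)+B_J+f_Jx+e_Jx^2 .$$
Let $\xi_j=\omega_j-\lambda_jd_i=a(S_j-S_{j-1}-y_i\ell_j)/t_{j-1}$. By (2), the increment of $A_j+e_jd_i$ is $e_{j-1}\xi_j$. The increment of $B_j+f_jd_i+e_jd_i^2$ is $(f_{j-1}+e_{j-1}d_i)\xi_j$. Thus
$$U_i(d_i)-y_i=\sum_je_{j-1}\xi_j,$$
$$W_i(d_i)-(y_i-\mu)^2=\sum_j\big(2(\tilde y-\mu)e_{j-1}+f_{j-1}+e_{j-1}d_i\big)\xi_j .$$

Both are weighted sums of centred rewards, and each weight is determined before its pull. The weights of the $m$-th pull of arm $i$ vanish for $m\le M$. For $m>M$, Lemma 2 and $m\le t_j\le\rho t_{j-1}$ bound them in absolute value on $\mathcal E$ by $C/m$ and $C(|y_i-\mu|+b)/m$, respectively.

Replace any weight that violates its bound by zero, which changes nothing on $\mathcal E$. Over all arms, the squared weights then sum to at most $Cn/M$ and $Cn(\sigma+b)^2/M$.

By Hoeffding's lemma and Ville's inequality, a sum of this kind whose squared weights total at most $V$ ever exceeds $\sqrt{VL}$ in absolute value with probability at most $2e^{-2L}$. The sum of $4e^{-2L}$ over all pairs $(M,R)$ is less than $\delta/2$. So with probability at least $1-\delta$, the event $\mathcal E$ holds and every available pair satisfies
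$$\Big|\frac1n\sum_iU_i(d_i)-\mu\Big|\le C\gamma,\qquad\Big|\frac1n\sum_iW_i(d_i)-\sigma^2\Big|\le C(\sigma+b)\gamma .$$

On $\mathcal E$ we have $|\hat d_i-d_i|\le\sqrt{L/R}$ and $|d_i|,|\hat d_i|\le2b$. Also $M\le t_0\le CM$ and $R\le t_J\le CR$. By Lemma 2, replacing $d_i$ by $\hat d_i$ changes $U_i$ by at most $C\gamma$ and $W_i$ by at most $C(|y_i-\mu|+b)\gamma$. Finally,
$$\tilde v=\frac1n\sum_iW_i(\hat d_i)-(\tilde\mu-\mu)^2,$$
and $\gamma\le Cb$. This gives (3). ∎

On the event of Lemma 3, $\theta\in\Theta$ at all times and each $y_i$ lies in its interval. Any returned set therefore equals $\Omega$. This proves Theorem 1.

## B Upper Bound (Theorem 2)

Here $\sigma$, $\Delta_i$ and the $\mathbf H$'s refer to $\mathbf y$. Let $K\ge2$ be a large constant. Take the least powers of two with
$$M\ge K\Lambda\mathbf H_0/n,\qquad R\ge\max\big(M,\ K\Lambda^3\mathbf H_1^\alpha\mathbf H_0^{1-\alpha}/n\big),$$
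and set $q_i=R+\lceil K\Lambda/\Delta_i^2\rceil$. Since $4n\le\mathbf H_0\le C\mathbf H_2\le C\mathbf H_1\le Cn\mathbf H_2$, the total is as claimed.

With constants independent of $K$, we have $1+\log(R/M)\le L\le C\Lambda\log K$. Using $2a+1=1/\alpha$ and $2a=(1-\alpha)/\alpha$, we obtain
$$b^2\le\frac{C\log K}K\sigma^2,\qquad \gamma^2\le\frac{2L}{nM}+\frac{2L^3M^{2a}}{R^{2a+1}}\le\frac{C\log^3K}K\Delta^2 .$$

Consider an instance in $\mathcal N(\mathbf y)$ with parameters $\mu^*,\sigma^*$, and work on the event of Lemma 3. For large $K$ we have $b\le\sigma^*$. Any pair $(\mu',\sigma')$ satisfying (3) then has $|\mu'-\mu^*|\le2C_0\gamma$ and
$$|\sigma'-\sigma^*|\le C_0\gamma\,\frac{\sigma'+\sigma^*+2b}{\sigma'+\sigma^*}\le3C_0\gamma .$$

So for large $K$, once all quotas are met, $\Theta$ lies within $\Delta/8$ of the true threshold and $\beta(m_i)\le\Delta_i/8$ for all $i$. The true gap of arm $i$ is at least $\Delta_i/2>\Delta/8+2\beta(m_i)$. Hence the condition stops. ∎

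## C Hiding a Shift of the Means

We write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure. Markov kernels and marginalization do not increase it.

Let $m_0$ be an integer, and let $m_0\le R\le nm_0$ and $0<\kappa\le1/20$. Put
$$w=\kappa/\sqrt R,\qquad s=w/(2\log n).$$
For a centre $y^*\in[1/5,4/5]$, let $\pi$ be the density proportional to $e^{-|y-y^*|/s}$ on $[y^*-w,y^*+w]$. For a real $h_0$, let
$$\psi(y)=\operatorname{sign}(y-y^*)/s,\qquad \pi'=(1+h_0\psi)\pi .$$
By symmetry, $\pi'$ is a probability density when $|h_0|\le s$.

**Lemma 4.** *There are constants $C_1$ and $c_1\le1/2$, depending only on $\rho$, with the following property. Suppose $m_0\ge C_1$ and*
$$|h_0|\,(R/m_0)^a\le c_1s/\log n.\tag{4}$$
*Then there are two $\rho$-samplers for a Bernoulli arm, both halting at the first report with count at least $R$. The first ignores the rewards and the mean. The second may use both.*

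*Take at most $n$ independent arms, each with its own centre. The joint law of their records under the priors $\pi$ and the first sampler, and that under the priors $\pi'$ and the second sampler, differ in norm by at most*
$$\big(e^{Cnh_0^2m_0}-1\big)^{1/2}+O(n^{-1}\log^2n).$$

*Proof.* **Step 1: the first sampler.** Begin with $m_0$ visits of one pull each. At a count $m\in[m_0,R)$, put
$$\ell_1=\lceil m/\log n\rceil,\qquad\ell_2=\lceil\varepsilon m\rceil,\qquad u=\frac{\ell_1}{\ell_2-\ell_1},\qquad p=u\rho^{-a}.$$
For large $n$ and $C_1$, we have $\ell_1\le\varepsilon m/3$ and $c/\log n\le p\le u\le1/2$. Make a *long* visit of $\ell_2$ pulls with probability $p$, and otherwise a *short* visit of $\ell_1$ pulls.

This is a $\rho$-sampler, and its count never exceeds $(\rho+1)R$. Each short or long visit multiplies the count by at least $1+1/\log n$, so there are at most $J=O(\log^2n)$ of them.

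**Step 2: the hidden shift.** Attach a number $h$ to each record. It equals $h_0$ at count $m_0$. A short visit multiplies it by $(1+u)/(1-p)$, and a long visit multiplies it by $-\rho^a$.

A long visit multiplies the count by at least $\rho$. A short visit multiplies the count by $1+x$, where $x=\ell_1/m$ and $u\le x/(\varepsilon-x)$. By (1), $u+p=a\varepsilon u$, so
$$\log\frac{1+u}{1-p}\le a\varepsilon u+p^2\le a\log(1+x)+Cx^2 .$$
Since $x\le1/\log n+1/m$, the sum of $x^2$ along any record is $O(1)$. Hence at every count $m$ reached,
$$|h|\le C|h_0|(m/m_0)^a\le Cc_1s/\log n.\tag{5}$$

**Step 3: an invisible perturbation.** Draw $y\sim\pi$ and run the first sampler. Let $P_j$ be the joint law of $y$ and the record after $j$ short or long visits, with the record frozen once its count reaches $R$. For a record with count $m$ and sum $S$, put
$$Z=\psi(y)-\frac{S-my}{y(1-y)}=-\frac{\partial}{\partial y}\log\big[\pi(y)y^S(1-y)^{m-S}\big].$$
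Define the signed measure $Q_j=(1+hZ)P_j$.

For a fixed record, $h$ does not depend on $y$, and the density of $P_J$ is a constant times the expression in brackets. Integrating $hZ\,P_J$ over $y$ therefore leaves only two boundary terms. Summing these over records shows that the record marginals of $Q_J$ and $P_J$ differ in norm by at most
$$2\max|h|\cdot\pi(y^*+w)\le2\max|h|\cdot n^{-2}/s\le Cn^{-2}.\tag{6}$$

**Step 4: the second sampler.** It also begins with $m_0$ visits of one pull each. At a count $m\in[m_0,R)$ it pulls $\ell_1$ times and obtains a sum $X$. It computes
$$\xi=\frac{X-\ell_1y}{y(1-y)},\qquad D=p-huZ+h(1+u)\xi .$$
Call the visit *typical* if $|Z|,|\xi|\le C_2/s$. A typical visit is extended to $\ell_2$ pulls with probability $D/(1+hZ)$. Any other visit ends after $\ell_1$ pulls.

Under $P_j$ the visit lengths are independent of $y$ and the rewards. Also $1/s\ge\sqrt{R\log n}$ and $y\in[0.15,0.85]$. So, by Hoeffding's inequality, we can choose $C_2$ such that under $P_j$ the next visit is atypical with probability at most $4n^{-4}$.

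By (5), we can then choose $c_1$ so small that $|hZ|,|h\xi|\le p/8$ on typical visits. The extension probability then lies in $[0,1]$. Let $K_j$ be the resulting Markov kernel on pairs of a mean and a record. It is the identity on frozen records.

We claim that
$$\|Q_jK_j-Q_{j+1}\|\le Cn^{-2}.\tag{7}$$
Suppose first that on all visits, typical or not, the density $1+hZ$ were split into $D$ for extending and $1+hZ-D$ for ending. Write $h'$ and $Z'$ for the values after the visit.

For a short visit, $Z'=Z-\xi$, and the density is
$$1+hZ-D=1-p+h(1+u)(Z-\xi)=(1-p)(1+h'Z').$$

For a long visit, let $\xi'$ be the analogue of $\xi$ for all $\ell_2$ pulls, so that $Z'=Z-\xi'$. Only the total of these pulls is recorded. By exchangeability, the conditional mean of $\xi$ given $y$ and this total is $\ell_1\xi'/\ell_2$. Since $(1+u)\ell_1/\ell_2=u$, the conditional mean of $D$ is
$$p-hu(Z-\xi')=p(1+h'Z').$$

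The idealized split thus produces exactly $Q_{j+1}$. The actual split differs from it only on atypical visits, by $|D|$ in each branch. By (5), $\mathbb E D^2\le C$ under $P_j$. The Cauchy–Schwarz inequality now gives (7).

By (6) and (7), the record marginal of $Q_0K_0\cdots K_{J-1}$ is within $r=O(n^{-2}\log^2n)$ of that of $P_J$. For at most $n$ arms, the products of these marginals are within $(1+r)^n-1=O(n^{-1}\log^2n)$.

**Step 5: the initial law.** Under the prior $\pi'$, the actual law at count $m_0$ is $Q'=(1+h_0\psi)P_0$. We have $Q_0=(1-\zeta)Q'$, where
$$\zeta=\frac{h_0(S-m_0y)}{y(1-y)(1+h_0\psi)}.$$
Under $Q'$, the variable $\zeta$ has mean zero and second moment at most $Ch_0^2m_0$. By Cauchy–Schwarz, the products of $Q_0$ and of $Q'$ over the arms differ in norm by at most $\big((1+Ch_0^2m_0)^n-1\big)^{1/2}$. Applying the kernels, taking record marginals and using Step 4 completes the proof. ∎

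## D Lower Bound (Theorem 3)

Fix the instance $\mathbf y$, the condition and the quota. Unless given an argument, $\theta,\sigma,\Omega,\Delta_i,z_i,g_i$ refer to $\mathbf y$.

**Lemma 5.** *Every arm has $q_i\ge c/\Delta_i^2$.*

*Proof.* Pull each arm $j$ exactly $q_j$ times, in visits of one pull. On $\mathbf y$, the condition returns $\Omega$ with probability at least $1/2-\delta\ge0.4$.

Now move $y_i$ by $5\Delta_i/4$ in the direction of $\theta$. The new mean lies in $[1/8,7/8]$. By Lemma 1 the threshold moves by less than $\Delta_i/4$, so arm $i$ changes status. The condition now returns $\Omega$ with probability at most $0.1$.

The Kullback–Leibler divergence between the two records is at most $Cq_i\Delta_i^2$. Pinsker's inequality gives the claim. ∎

This proves $\sum_iq_i\ge c\mathbf H_2$. We turn to the second term.

**Parameters.** Let $i^*$ be an arm with gap $\Delta$, and set
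$$h_0=12(y_{i^*}-\theta),\qquad m_0=\Big\lfloor\frac{c_2}{n\Delta^2}\Big\rfloor,\qquad R=c_3m_0\Big(\frac n{\log^4n}\Big)^\alpha .$$
We choose the constants in the following order.

1. Take $c_2$ so small that the first term of the bound in Lemma 4 is at most $0.1$.
2. Take $c_0$ so small that $m_0\ge\max(C_1,1)$.
3. Take $\kappa$ small in terms of $k$, as specified below.
4. Take $c_3$ so small that $576c_2c_3^{1/\alpha}\le c_1^2\kappa^2$.

Squaring (4) turns it into
$$576\,\Delta^2m_0\,(R/m_0)^{2a+1}\log^4n\le c_1^2\kappa^2 .$$
This holds by the choice of $c_3$, since $2a+1=1/\alpha$. For large $n$ we also have $m_0\le R\le nm_0$.

It suffices to derive a contradiction from
$$\sum_iq_i\le\frac{nR}{8(1+k^2)}.\tag{8}$$

**Arms with small quotas.** Let $I=\{i\ne i^*:q_i\le R\}$. By (8), at most $n/(4(1+k^2))$ arms lie outside $I$. Lemma 1 and Cauchy–Schwarz then give $\sum_{i\in I}g_i\ge1/2$.

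By Lemma 5, $\Delta_i\ge c/\sqrt R$ for $i\in I$. By Lemma 1, some $i\in I$ has $\Delta_i\le(k+2)\sigma$. Hence $w\le C\kappa\min(\Delta_i,\sigma)$ for all $i\in I$, with $C$ independent of $\kappa$ and $c_3$.

Consider the box in which each mean in $I$ moves by at most $2w$ and the other means stay fixed. On this box, $\sigma$ changes by at most $2w$ and each $y_i-\mu$ by at most $4w$. For small $\kappa$, the $i$-th partial derivative of the threshold is therefore at least
$$g_i^-=g_i-C\kappa(1+|z_i|)/n$$
throughout the box. Since $\sum_i|z_i|\le n$, we can fix $\kappa\le1/20$ so that
$$\sum_{i\in I}g_i^-\ge\frac13,\qquad 2w\le\frac{\min(\Delta_i,\sigma)}4\quad(i\in I).\tag{9}$$

**Two random instances.** For $|\tau|\le w$, define $\mathbf Y$ by drawing the means in $I$ independently from $\pi$ with centres $y_i+\tau$, and keeping the other means fixed. Define $\mathbf Y'$ in the same way with $\pi'$. Both lie in the box.

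By (9), $\mathbb E\theta(\mathbf Y)$ is a continuous function of $\tau$ with slope at least $1/3$. At $\tau=0$, the Lipschitz bound puts it within $Cs=o(w)$ of $\theta$. We can therefore fix $\tau$ so that $\mathbb E\theta(\mathbf Y)=\theta$.

Now replace $\pi$ by $\pi'$ one coordinate at a time. Let $G$ be the distance of a draw from $\pi$ to its centre, so that $\mathbb EG=(1-o(1))s$. The replacement in coordinate $i$ changes the expected threshold by
$$\frac{h_0}{2s}\,\mathbb E[\theta^+-\theta^-],$$
where $\theta^\pm$ is the threshold with that coordinate set to $y_i+\tau\pm G$. Since $\theta^+-\theta^-\ge2Gg_i^-$, summing over $I$ gives
$$\frac{\mathbb E\theta(\mathbf Y')-\theta}{h_0}\ge\frac{\mathbb EG}{3s}\ge\frac14 .$$
The expected threshold has thus moved by at least $3\Delta$ in the direction of $y_{i^*}$.

The Efron–Stein inequality [12, Theorem 3.1] states that, for independent coordinates,
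$$\operatorname{Var}\theta(\mathbf Y)\le\sum_i\mathbb E\big(\theta(\mathbf Y)-\theta(\mathbf Y^{(i)})\big)_+^2,$$
where $\mathbf Y^{(i)}$ has coordinate $i$ redrawn. By convexity, each difference is at most $2w|\partial_i\theta(\mathbf Y)|$. The same argument applies to $\mathbf Y'$. Both variances are therefore at most
$$4w^2(1+k^2)/n=O\big(1/(nR)\big)=o(\Delta^2).$$

By Chebyshev's inequality and (9), each of the following holds with probability $1-o(1)$:

- $|\theta(\mathbf Y)-\theta|\le\Delta/4$, so $\mathbf Y\in\mathcal N(\mathbf y)$ and $\Omega(\mathbf Y)=\Omega$.
- Arm $i^*$ has changed status in $\mathbf Y'$, so $\Omega(\mathbf Y')\ne\Omega$.

**Two experiments.** In both experiments, process the arms in order and give each arm $i\notin I$ exactly $q_i$ visits of one pull.

In the first experiment, the instance is $\mathbf Y$ and the arms in $I$ use the first sampler of Lemma 4. Every quota is met. By sufficiency and correctness, the condition returns $\Omega$ with probability at least $0.4-o(1)$.

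In the second experiment, the instance is $\mathbf Y'$ and the arms in $I$ use the second sampler. For each value of $\mathbf Y'$ this is a fixed $\rho$-sampler. By correctness, the condition returns $\Omega$ with probability at most $0.1+o(1)$.

By Lemma 4, the laws of the two complete records differ in norm by at most $0.1+o(1)$. This is a contradiction for large $n$, so (8) fails and
$$\sum_iq_i>\frac{nR}{8(1+k^2)}\ge c\Big(\frac n{\log^4n}\Big)^\alpha\frac1{\Delta^2}.$$
Together with Lemma 5, this proves Theorem 3. ∎
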